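# Kernel learning and finding planted independent sets in an arbitrary non-adaptive background

Claude

*Autonomous unpublished manuscript*

## Abstract

Jethava, Martinsson, Bhattacharyya and Dubhashi showed that a one-class SVM approximates the Lovász $\vartheta$ function of a random graph with a planted independent set of size $\Theta(\sqrt n)$. This led them to a quadratic time method for finding the set. We extend nearly quadratic time recovery to graphs in which only the edges leaving the planted set are random. The rest of the graph is arbitrary, but must be chosen independently of those edges. If they have probability $p\ge(\log n)^4/n$ and the set has size $k\ge C\sqrt{n/p}$, for a large absolute constant $C$, we compute a list of at most $(1+o(1))n/k$ independent sets which contains the planted one with probability $1-O(1/n)$. The running time is $O((|E|+pn^2)\log^6 n)$. The algorithm repeatedly learns a Gaussian kernel and splits the graph with it. When the rest of the graph is also random with density $p$, we obtain in the same time an orthogonal labelling whose SVM value equals $\vartheta$ exactly.

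## 1 Introduction

The Lovász $\vartheta$ function of a graph is the smallest value $\omega(\mathbf K)$ of a one-class SVM over all orthogonal labellings $\mathbf K$ [12]. Theorem 5.1 of [12] considers $G(n,1/2)$ with a planted independent set of size $2t\sqrt n$, for a large constant $t$. It shows that the kernel $\mathbf I+\mathbf A/\rho$ comes within a factor $1+1/t+o(1)$ of this minimum, and the authors propose to read the planted set off the SVM solution. The journal version [13] treats edge densities down to $(\log n)^4/n$.

The attraction of this method is its speed. Its analysis, however, needs the whole graph to be random, and one large complete bipartite subgraph away from the planted set can force $\rho$ to be of order $n$. In this paper we show that a kernel which is *learned* from the graph keeps the order of the planted size, and the speed up to logarithmic factors, whatever fixed graph lies outside the planted set. We call that graph the *background*, and we call the pairs joining it to the planted set the *cut*.

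### 1.1 Contributions:

**1.** Our main result is Theorem 4.1. Let the cut be random with density $p\ge(\log n)^4/n$, and let the background be any graph chosen independently of the cut. Then a planted independent set of size $k\ge C\sqrt{n/p}$ can be found, in a list of asymptotically optimal length, in time $O((|E|+pn^2)\log^6n)$. Taking complements at $p=1/2$, this finds cliques of size $C\sqrt n$ in time $O(n^2\log^6 n)$.

The fast algorithms of [5, 6, 12, 13] assume a random background. For arbitrary backgrounds the best published bounds we know are listed below.

| | density | planted size, up to a constant | time |
|---|---|---|---|
| [17], after [3] | general | $n^{2/3}/p^{1/3}$ (finds a set of size $0.99k$) | polynomial |
| [2] | $1/2$ | $n^{1/2+\delta}$ | $n^{O(1/\delta)}$ |
| [1] | $1/2$ | $\sqrt n\log^2n$ | $O(n^{2.872})$ |
| [11] | $1/2$ | $\sqrt{n\log n}$ | polynomial |
| Theorem 4.1 | $\ge(\log n)^4/n$ | $\sqrt{n/p}$ | nearly linear in $\lvert E\rvert+pn^2$ |

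The papers [1, 2] also treat other densities, without reaching $\sqrt{n/p}$. The earlier results in the table hold against a *stronger* adversary, who sees the cut before choosing the background and, in [2, 17], may also add edges to the cut, as in [9]. We make no claim about that adversary. For a random background, [6] has a much better constant than ours.

**2.** The main new step is a self-reduction. Two rounds of kernel learning split the graph into disjoint pieces, one of which is a new instance of the problem with a stronger signal, or consists almost entirely of planted vertices. Section 2 gives the learning procedure and Section 3 the reduction.

**3.** In Section 5 we return to a random background, under the same conditions on $p$ and $k$. We replace the factor $1+1/t+o(1)$ of [12] by exactly $1$, without solving an SDP. This combines Theorem 4.1 with a certificate of the kind introduced in [10].

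**Notation** The graph $G=(V,E)$ has $n$ vertices and adjacency matrix $\mathbf A$, and $N(v)$ is the neighbourhood of $v$. We write $\mathbf J$ for an all-ones matrix, $\mathbf 1_S$ for the indicator of $S$, and $\|\cdot\|$ for the Euclidean or spectral norm. For $\mathbf P\succeq0$ let
$$\|z\|_{\mathbf P}^2=z^\top\mathbf Pz,\qquad \kappa_{\mathbf P}(z)=\exp(-\|z\|_{\mathbf P}^2).$$
Thus $\kappa_{\mathbf P}(x-x')$ is a Gaussian kernel, and $\kappa_{\mathbf P+\mathbf Q}=\kappa_{\mathbf P}\kappa_{\mathbf Q}$. Logarithms are natural unless marked, and $n$ is sufficiently large. Graphs are given by adjacency lists. Real arithmetic, exponentials and random samples have unit cost. No constant has been optimized.

## 2 Learning a Gaussian kernel

Given vectors $z_i$ and weights $w_i$, we want a matrix $\mathbf P$ of small trace such that $\sum_iw_i\kappa_{\mathbf P}(z_i)$ cannot be decreased quickly by increasing $\mathbf P$. The negative gradient of this sum is $\sum_iw_i\kappa_{\mathbf P}(z_i)z_iz_i^\top$, so we ask for this matrix to be small.

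Figure 1 adapts the fast filters of robust statistics [7, 8], from which we take the use of sketched scores and a spectral potential. What we need in addition is that all the filtering is expressed by one kernel of small trace, so that it can be applied to new points.

> Put $\mathbf P=0$, $t=\lceil\log_2n\rceil$ and $b=\lceil200\log n\rceil$. Repeat at most $C_1\log^2n$ times, for a large constant $C_1$:
>
> 1. Let $\mathbf M=\sum_iw_iz_iz_i^\top$. Stop if $\mathbf M=0$.
> 2. Let $\mathbf F=\mathbf M^t\mathbf W$, where $\mathbf W$ has $b$ columns of fresh standard Gaussians. Put $s_i=\|\mathbf F^\top z_i\|^2/\|\mathbf F\|_F^2$.
> 3. Stop if $\sum_iw_is_i\le\lambda h$.
> 4. Let $\theta>0$ be a median of the $s_i$ with respect to the masses $w_is_i$.
> 5. Add $\mathbf F\mathbf F^\top/(\theta\|\mathbf F\|_F^2)$ to $\mathbf P$, and multiply each $w_i$ by $e^{-s_i/\theta}$.
>
> Return $\mathbf P$.

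Figure 1: $\mathrm{LEARN}(z,w,\lambda)$ for $h$ vectors.

**Theorem 2.1.** *Let $1\le h,d\le n$ and $\lambda\ge1$. Let $z_1,\dots,z_h\in\mathbb R^d$ have $\nu$ nonzero entries in total. Let $w_i\in[0,1]$, with $\|z_i\|^2\le4n$ whenever $w_i>0$. Then* LEARN *takes time $O((\nu+h+d)\log^4n)$ and returns a sum $\mathbf P\succeq 0$ of $O(\log^3n)$ rank one matrices with $\operatorname{tr}\mathbf P\le4/\lambda$. With probability at least $1-n^{-10}$, the input weights satisfy*
$$\sum_iw_i\kappa_{\mathbf P}(z_i)z_iz_i^\top\preceq8\lambda h\,\mathbf I.\tag{1}$$

*Proof.* The current weight of $z_i$ is always its input weight times $\kappa_{\mathbf P}(z_i)$. So the left side of (1) is the final $\mathbf M$.

An update adds $1/\theta$ to the trace. Since $1-e^{-x}\ge x/2$ on $[0,1]$, it lowers the total weight by at least
$$\sum_{s_i\le\theta}\frac{w_is_i}{2\theta}\ge\frac{\lambda h}{4\theta}.$$
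The total weight is initially at most $h$, which proves the trace bound.

A $\chi^2$ variable with $b$ degrees of freedom lies in $[b/2,2b]$ except with probability $2e^{-b/16}$. Apply this to the projections of the vectors $\mathbf M^tz_i$ and of the rows of $\mathbf M^t$. Writing $\beta_i=z_i^\top\mathbf M^{2t}z_i$, we have with probability at least $1-n^{-10}$, in every round,
$$\tfrac b2\beta_i\le\|\mathbf F^\top z_i\|^2\le2b\beta_i,\qquad \tfrac b2\operatorname{tr}\mathbf M^{2t}\le\|\mathbf F\|_F^2\le2b\operatorname{tr}\mathbf M^{2t}.\tag{2}$$
Assume (2), and note that $\sum_iw_i\beta_i=\operatorname{tr}\mathbf M^{2t+1}$. If the procedure stops in step 3, then Hölder's inequality gives
$$4\lambda h\ge\frac{\operatorname{tr}\mathbf M^{2t+1}}{\operatorname{tr}\mathbf M^{2t}}\ge n^{-1/(2t+1)}\|\mathbf M\|\ge\tfrac12\|\mathbf M\|,$$
which is (1).

We next show that it stops before the limit on the number of rounds. Let an update change $\mathbf M$ to $\mathbf M'\preceq\mathbf M$. The indices with $s_i\ge\theta$ carry at least half of $\sum w_is_i$, and so by (2) at least one eighth of $\sum w_i\beta_i$. Their weights are at least halved. Hence
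$$\operatorname{tr}(\mathbf M'\mathbf M^{2t})\le\tfrac{15}{16}\operatorname{tr}\mathbf M^{2t+1}.$$
If $u$ is a unit eigenvector of $\mathbf M'$ with eigenvalue $\mu$, then $u^\top\mathbf M^{2t}u\ge(u^\top\mathbf Mu)^{2t}\ge\mu^{2t}$. The left side above is therefore at least $\operatorname{tr}(\mathbf M')^{2t+1}$. So the potential $\operatorname{tr}\mathbf M^{2t+1}$ shrinks by a factor $15/16$ at each update. It starts at most $n(4n^2)^{2t+1}$. Before any update it exceeds $1$, since $\|\mathbf M\|\ge\sum w_is_i>1$. Thus there are $O(\log^2n)$ updates.

The matrix $\mathbf M$ is never formed. A round multiplies it with $O(\log^2n)$ vectors, at cost $O(\nu+h+d)$ each. $\square$

## 3 Splitting a graph with a learned kernel

**Definition 3.1.** *Let $S\subseteq V$ have size $k$, and let $H$ be any fixed graph on $V\setminus S$. The random graph $\bar G(H,p,k)$ equals $H$ on $V\setminus S$ and has no edge inside $S$. Each pair between $S$ and $V\setminus S$ is an edge independently with probability $p$.*

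A random $H$ which is independent of the cut is covered by conditioning. The model of [12] is the case $p=1/2$, $H=G(n-k,1/2)$.

Following the sample splitting idea of [5], we spend some of the edges to select a smaller vertex set whose internal edges are still unused. In [5] the selection is by degree, which an arbitrary background can make uninformative. Figure 2 uses a learned kernel instead. Its last step is the hashing scheme of [4].

> Let $m=|U|$ and $h=\lfloor m/5\rfloor$.
>
> 1. Order $U$ uniformly at random. Group the first $4h$ vertices into $h$ *training pairs* and $h$ *test pairs*. Let $L$ be the set of remaining vertices.
> 2. For $v\in U\setminus L$ put $x_v=p^{-1/2}(A_{vj})_{j\in L}$. Call $v$ *light* if $\|x_v\|^2\le2m$. For a pair $\pi=(u,v)$ put $z_\pi=x_u-x_v$. Put $w_\pi=1$ if $u$ and $v$ are both light, and $w_\pi=0$ otherwise.
> 3. Let $\mathbf P$ be the output of LEARN on the training pairs, with weights $w_\pi$ and $\lambda=\varepsilon^{-20}$.
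> 4. Let $\mathbf Q$ be the output of LEARN on the test pairs, with weights $w_\pi\kappa_{\mathbf P}(z_\pi)$ and $\lambda=\varepsilon^{-26}$.
> 5. Let $T$ be the union of the test pairs with $w_\pi\big(\kappa_{\mathbf P}(z_\pi)-\kappa_{\mathbf P+\mathbf Q}(z_\pi)\big)\ge1/10$.
> 6. Draw $g\sim\mathcal N(0,\mathbf P)$. Partition the light test vertices outside $T$ into *cells* by the value of $\lfloor g^\top x_v/\varepsilon\rfloor$.
>
> Return $T$ and the cells. These disjoint sets are the *pieces*.

Figure 2: $\mathrm{SPLIT}(U,\varepsilon)$.

The test vertices of $S$ play no part in learning $\mathbf P$, so most of them remain close together under it. If few other vertices are near them, one cell isolates many of them. Otherwise $\mathbf Q$ has to separate them from those other vertices, which puts many of them into $T$. The set $T$ is small, because $\mathbf P$ was already nearly impossible to improve on the training pairs. To prove this we use the following standard facts.

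**Fact 3.1.**

- *(Chernoff bounds) If $X$ is binomial or hypergeometric with mean $\mu$, then $\Pr(X\le\mu-a)\le e^{-a^2/(2\mu)}$ and $\Pr(X\ge\mu+a)\le e^{-a^2/(2\mu+2a/3)}$ for $a>0$.*
- *(Contraction, [14, Theorem 4.12]) Let $\phi$ be 1-Lipschitz with $\phi(0)=0$, let $\sigma_i$ be independent uniform signs, and let $\mathcal T\subset\mathbb R^h$ be bounded. Then $\mathbb E\sup_{u\in\mathcal T}|\sum_i\sigma_i\phi(u_i)|\le2\,\mathbb E\sup_{u\in\mathcal T}|\sum_i\sigma_iu_i|$.*

The next theorem separates failures caused by the graph from failures caused by the algorithm's coins. The latter can be repaired by repetition.

**Theorem 3.1.** *There is an absolute $\varepsilon_0>0$ for which the following holds. Let $G=\bar G(H,p,k)$ and $0<\varepsilon\le\varepsilon_0$. Fix $U\subseteq V$, put $m=|U|$ and $r=|U\cap S|$, and suppose that*
$$pr^2/m\ge\varepsilon^{-30},\qquad pr\ge400\log n,\qquad r\ge n^{1/4}.\tag{3}$$
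*There are events $\mathcal E$ and $\mathcal F$ with $\Pr(\mathcal E)\le n^{-5}$, and with $\Pr(\mathcal F\mid G)\le5\sqrt\varepsilon+n^{-5}$ for every value of $G$, outside which $\mathrm{SPLIT}(U,\varepsilon)$ returns a piece $U'$ satisfying*
$$r':=|U'\cap S|\ge\frac{\varepsilon r}{30},\qquad|U'\setminus S|\le\varepsilon^{1/4}\Big(\frac{r'}r\Big)^3m.\tag{4}$$

*Proof.* By (3), $m\ge r\ge\varepsilon^{-30}$, and so $\varepsilon^2r\ge\sqrt r\ge n^{1/8}$. The vectors $x_v$ are nonnegative, so $\|z_\pi\|^2\le4m$ when $w_\pi=1$. Theorem 2.1 applies and always gives
$$\operatorname{tr}\mathbf P\le4\varepsilon^{20},\qquad\operatorname{tr}\mathbf Q\le4\varepsilon^{26}.$$
Let $c=\sqrt p\,\mathbf 1_{L\setminus S}$, which is the mean of $x_a$ for $a\in S\setminus L$. Call a light test vertex $v\notin S$ *near* if $\|x_v-c\|_{\mathbf P}\le1/2$, and *far* otherwise.

**The event $\mathcal F$.** Fix $G$. Let $\mathcal F$ be the event that one of (a)–(e) fails.

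(a) *Both calls to* LEARN *satisfy* (1). This fails with probability at most $2n^{-10}$.

(b) *The set $L$ and the set of test vertices each contain at least $r/6$ vertices of $S$.* Each is a uniformly random subset of size at least $m/5$, so this fails with probability at most $2e^{-r/360}$.

(c) *With $\rho=\varepsilon^7$,*
$$D:=\sup_{\|y\|\le\rho}\Big|\sum_{\pi\text{ training}}w_\pi\cos(y^\top z_\pi)-\sum_{\pi\text{ test}}w_\pi\cos(y^\top z_\pi)\Big|\le5\varepsilon^6m.$$
Exchanging the $i$th training pair with the $i$th test pair preserves the distribution of the ordering. We may therefore multiply their difference by an independent sign $\sigma_i$, and then bound the two signed sums separately. For $w\in\{0,1\}$ we have $w\cos(y^\top z)=w+\phi(y^\top wz)$ with $\phi=\cos-1$. Also $\mathbb E_\sigma\|\sum_i\sigma_iw_iz_i\|\le\sqrt{4mh}$. Contraction gives
$$\mathbb ED\le2\big(\sqrt h+2\rho\sqrt{4mh}\big)\le\sqrt m+4\rho m\le5\rho m.$$
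By Markov's inequality, (c) fails with probability at most $\varepsilon$.

(d) *We have $\|g\|^2\le\varepsilon^{10}$, and at most $\sqrt\varepsilon\,m$ far vertices satisfy $|g^\top(x_v-c)|\le2\varepsilon$.* For a far vertex, $g^\top(x_v-c)$ is Gaussian with standard deviation above $1/2$. It lies in $[-2\varepsilon,2\varepsilon]$ with probability at most $4\varepsilon$. By Markov's inequality, (d) fails with probability at most $4\varepsilon^{10}+4\sqrt\varepsilon$.

(e) *If there are at least $\varepsilon m$ near vertices, then at least $\varepsilon r/24$ test pairs consist of a near vertex and a vertex of $S$.* Assume (b). Condition on $L$, the training pairs and $\mathbf P$. This determines the near vertices and leaves the matching of the test vertices uniform. Reveal the partners of the test vertices of $S$ one at a time. This takes at least $r/12$ steps. Until $\varepsilon r/24$ near partners have appeared, each step reveals one with probability at least $(\varepsilon m/2)/(2h)\ge\varepsilon$. Comparison with a binomial bounds the failure probability by $e^{-\varepsilon r/96}$.

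These bounds add up to at most $5\sqrt\varepsilon+n^{-5}$.

**The event $\mathcal E$.** Call a test vertex $a\in S$ *typical* if
$$\|x_a-c\|_{\mathbf P}\le\tfrac12\quad\text{and}\quad|g^\top(x_a-c)|\le\varepsilon.$$
Let $\mathcal E$ be the event that (b) and $\|g\|^2\le\varepsilon^{10}$ hold, but (f) or (g) fails.

(f) *Every test vertex in $S$ is light, and every test vertex outside $S$ has at least $p|L\cap S|/2$ neighbours in $L\cap S$.* Given an ordering satisfying (b), this fails with probability at most $n(e^{-pm/3}+e^{-pr/48})\le n^{-6}$.

(g) *At most $\varepsilon^2r$ test vertices of $S$ are not typical.* Condition on the ordering, $\mathbf P$ and $g$. None of these depends on an edge at a test vertex. So the vectors $x_a-c$ are still independent and identically distributed, and their coordinates are independent with mean $0$ and variance at most $1$. Each $a$ fails to be typical with probability at most
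$$4\operatorname{tr}\mathbf P+\|g\|^2/\varepsilon^2\le\varepsilon^2/2.$$
Thus (g) fails with probability at most $e^{-\varepsilon^2r/6}$.

This proves $\Pr(\mathcal E)\le n^{-5}$. From now on assume (a)–(g).

**The set $T$ is small.** For $\mathbf Y\succeq0$, let $\Phi(\mathbf Y)$ and $\Phi'(\mathbf Y)$ be the sums of $w_\pi\kappa_{\mathbf Y}(z_\pi)$ over the training pairs and the test pairs respectively. We have $\kappa_{\mathbf Y}(z)=\mathbb E\cos(y^\top z)$ for $y\sim\mathcal N(0,2\mathbf Y)$, and $\Pr(\|y\|>\rho)\le2\operatorname{tr}\mathbf Y/\rho^2$. Therefore, simultaneously for all $\mathbf Y$,
$$|\Phi(\mathbf Y)-\Phi'(\mathbf Y)|\le D+m\operatorname{tr}\mathbf Y/\rho^2.\tag{5}$$
On the training pairs, (1) and $1-e^{-x}\le x$ give
$$\Phi(\mathbf P)-\Phi(\mathbf P+\mathbf Q)\le\sum_{\pi\text{ training}}w_\pi\kappa_{\mathbf P}(z_\pi)\,z_\pi^\top\mathbf Qz_\pi\le8\varepsilon^{-20}h\operatorname{tr}\mathbf Q\le7\varepsilon^6m.$$
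Apply (5) at $\mathbf P$ and at $\mathbf P+\mathbf Q$, whose traces are at most $4\varepsilon^{20}$ and $8\varepsilon^{20}$. We obtain $\Phi'(\mathbf P)-\Phi'(\mathbf P+\mathbf Q)\le29\varepsilon^6m$. Every test pair contributes a nonnegative amount to this difference, and each pair in $T$ contributes at least $1/10$. Hence
$$|T|\le580\varepsilon^6m\le\varepsilon^5m.$$
If $|T\cap S|\ge\varepsilon r/30$, then $U'=T$ satisfies (4), because $\varepsilon^5\le\varepsilon^{1/4}(\varepsilon/30)^3$ for small $\varepsilon$. So assume that
$$|T\cap S|<\varepsilon r/30.\tag{6}$$

**There are few near vertices.** Call a test pair *mixed* if $w_\pi=1$ and exactly one of its vertices is in $S$. Let $u=\mathbf 1_{L\cap S}/\sqrt{|L\cap S|}$. A vertex of $S$ has no neighbour in $L\cap S$. So by (b) and (f), every mixed pair has
$$(u^\top z_\pi)^2\ge p|L\cap S|/4\ge pr/24.$$
Evaluate (1) for the second call to LEARN in the direction $u$. By (3), the number of mixed pairs with $\kappa_{\mathbf P+\mathbf Q}(z_\pi)\ge1/10$ is at most
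$$\frac{240\cdot8\varepsilon^{-26}h}{pr}\le384\varepsilon^4r.$$

Suppose there were at least $\varepsilon m$ near vertices. By (e) and (g), at least $\varepsilon r/24-\varepsilon^2r$ test pairs would join a near vertex to a typical one. These pairs are mixed, and they have $\kappa_{\mathbf P}(z_\pi)\ge1/e$ by the triangle inequality. Since $1/e-1/10>1/10$, all but $384\varepsilon^4r$ of them lie in $T$. For small $\varepsilon$ this contradicts (6). So there are fewer than $\varepsilon m$ near vertices.

**One cell satisfies (4).** By (b), (g) and (6), at least $r/7$ typical vertices lie outside $T$. Their values $g^\top x_a$ lie in an interval of length $2\varepsilon$, which meets at most three cells. Some cell $U'$ therefore contains at least $r/21$ of them. Every $v\in U'$ satisfies $|g^\top(x_v-c)|\le2\varepsilon$. Counting near and far vertices separately, and using (d), we get
$$|U'\setminus S|\le\varepsilon m+\sqrt\varepsilon\,m\le\varepsilon^{1/4}m/21^3$$
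for small $\varepsilon$. This proves (4). $\square$

## 4 Finding planted independent sets in $\bar G(H,p,k)$ graphs

We now apply SPLIT recursively. The algorithm does not know which piece is the useful one, so it keeps all large pieces. They are disjoint, and hence each level of the recursion takes nearly linear time. Half of the vertices are held back to turn a nearly pure piece into $S$ itself.

Decrease $\varepsilon_0$, if necessary, so that $\varepsilon_0^{-1/4}\ge101\cdot2^{30}$. Put $\varepsilon_j=2^{-j}\varepsilon_0$ and $\ell=\lceil2\cdot10^5(\log n)/p\rceil$.

> 1. Choose a uniformly random set $V_2$ of $\lfloor n/2\rfloor$ vertices, and let $V_1=V\setminus V_2$.
> 2. Make $\lceil2\log_2n\rceil$ independent runs of the following. Level $0$ consists of $V_1$. For $0\le j\le\log_2n$, level $j+1$ consists of the pieces of size at least $\ell$ returned by $\mathrm{SPLIT}(U,\varepsilon_j)$, for all $U$ in level $j$. Every set in every level is a *candidate*.
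> 3. Initially all vertices of $V_2$ are unassigned. Take the candidates $U$ in turn, and put $d_U(v)=|N(v)\cap U|/(p|U|)$. If some unassigned $v\in V_2$ has $d_U(v)\le0.05$, assign all unassigned $v\in V_2$ with $d_U(v)\le0.1$ to a new *class*.
> 4. For each class of size at least $k/2-k^{2/3}$, form the set of all vertices of $G$ with no neighbour in the class. Output this set if it has size $k$, all its vertices have degree at most $2pn$, and it is independent.

Figure 3: Algorithm for finding the planted set, given $G$, $p$ and $k$.

**Theorem 4.1.** *There is an absolute constant $C$ for which the following holds. Let $(\log n)^4/n\le p\le1$ and $k\ge C\sqrt{n/p}$. Let $H$ be any fixed graph on $V\setminus S$, and let $G=\bar G(H,p,k)$. The algorithm of Figure 3 runs in time $O((|E|+pn^2)\log^6n)$ and outputs at most $(1+o(1))n/k$ independent sets of size $k$. With probability $1-O(1/n)$, uniformly in $H$, one of them is $S$.*

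*Proof.* With probability $1-O(1/n)$ we have $|S\cap V_1|\ge k/3$ and $|S\cap V_2|\ge k/2-k^{2/3}$. Fix such a partition. Call a set $U$ *pure* if $|U\setminus S|\le|U\cap S|/100$.

**Some candidate is pure.** Consider one run, and put $\Psi=(k/3)^3/n$. For large $C$ the hypotheses give
$$\sqrt\Psi\ge n^{1/4},\qquad p\sqrt\Psi\ge(C/3)^{3/2}(np)^{1/4}\ge(C/3)^{3/2}\log n.\tag{7}$$
We follow a chain $V_1=U_0\supset U_1\supset\cdots$ with $U_j$ in level $j$. Writing $r_j=|U_j\cap S|$ and $m_j=|U_j|$, we maintain
$$r_j^3/m_j\ge2^{30j}\Psi.\tag{8}$$
This holds for $j=0$. Since $r_j\le\min(m_j,k)$, it implies
$$r_j\ge2^{15j}\sqrt\Psi,\qquad \frac{pr_j^2}{m_j}\ge\frac{2^{30j}p\Psi}k\ge\frac{2^{30j}C^2}{27}\ge\varepsilon_j^{-30}.$$
Together with (7), this verifies (3) for $U_j$ and $\varepsilon_j$.

Let $U_{j+1}$ be the first piece of $U_j$ satisfying (4), if there is one. By (7), for large $C$ its size is at least $\varepsilon_jr_j/30\ge\varepsilon_0\sqrt\Psi/30\ge\ell$, so it is a candidate. If it is pure, the chain ends. Otherwise $m_{j+1}\le101|U_{j+1}\setminus S|$, and (4) gives
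$$\frac{r_{j+1}^3}{m_{j+1}}\ge\frac{\varepsilon_j^{-1/4}}{101}\cdot\frac{r_j^3}{m_j}\ge2^{30}\,\frac{r_j^3}{m_j}.$$
So (8) is maintained. Its left side is at most $n^2$. Unless some step has no piece satisfying (4), the chain therefore reaches a pure set within $\log_2n$ steps.

The pieces returned by SPLIT depend only on its coins and on pairs with an endpoint in $L$, and they are disjoint from $L$. Thus, given the history which produced $U_j$, the cut pairs inside $U_j$ are still independent edges of probability $p$. Theorem 3.1 applies at each step and supplies events $\mathcal E_j$ and $\mathcal F_j$. For every $G$, the run fails to produce a pure candidate with conditional probability at most
$$\sum_j\big(5\sqrt{\varepsilon_j}+n^{-5}\big)+\Pr\Big(\bigcup_j\mathcal E_j\,\Big|\,G\Big)\le\frac14+\Pr\Big(\bigcup_j\mathcal E_j\,\Big|\,G\Big).$$
The last term has expectation at most $n^{-4}$, so it exceeds $1/4$ with probability at most $4n^{-4}$. Given $G$, the runs are independent. Hence some run produces a pure candidate with probability $1-O(n^{-2})$.

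**Some class equals $S\cap V_2$.** There are $O(n\log^2n)$ candidates, and they are independent of the edges between $V_1$ and $V_2$. Let $\phi_U=|U\cap S|/|U|$. A vertex of $S\cap V_2$ has $\mathrm{Bin}(|U\setminus S|,p)$ neighbours in $U$. A vertex of $V_2\setminus S$ has $\mathrm{Bin}(|U\cap S|,p)$ neighbours in $U\cap S$. Since $|U|\ge\ell$, Fact 3.1 shows that with probability $1-O(1/n)$ every candidate satisfies
$$|d_U(a)-(1-\phi_U)|\le0.01\quad(a\in S\cap V_2),\qquad d_U(v)\ge\phi_U-0.01\quad(v\in V_2\setminus S).\tag{9}$$
For a pure candidate, $d_U(a)\le0.02$ for all $a\in S\cap V_2$. So some class meets $S$, at the latest when this candidate is processed.

Consider the first class which meets $S$, and let $U$ be the candidate that created it. By (9), $1-\phi_U\le0.11$, and so every $v\in V_2\setminus S$ has $d_U(v)\ge0.88$. The vertex with $d_U\le0.05$ which started the class therefore lies in $S$. This gives $1-\phi_U\le0.06$, and hence $d_U(a)\le0.07$ for every $a\in S\cap V_2$. All these vertices are still unassigned, so the class is exactly $S\cap V_2$.

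**The output.** With probability $1-O(1/n)$, every vertex outside $S$ has a neighbour in $S\cap V_2$, and every vertex of $S$ has degree at most $2pn$. Step 4 then outputs $S$. The classes are disjoint subsets of $V_2$, so the number of outputs is at most
$$\frac{n/2}{k/2-k^{2/3}}=(1+o(1))\frac nk.$$

**Running time.** We keep $\mathbf P$ and $\mathbf Q$ as sums of rank one matrices. By Theorem 2.1, SPLIT then takes time $O((|U|+e(U))\log^4n)$, where $e(U)$ is the number of edges inside $U$. The sets in a level are disjoint, and there are $O(\log^2n)$ levels over all runs. So step 2 takes time $O((n+|E|)\log^6n)$.

A level has at most $n/\ell\le pn$ candidates, so step 3 takes time $O(pn^2+|E|)$ per level. In step 4, forming the sets takes time $O(|E|+n^2/k)$. Each set which passes the degree test is checked for independence in time $O(pnk)$. Since $pk\ge1$, step 4 takes time $O(|E|+pn^2)$. $\square$

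**Discussion:** A list cannot be avoided. Take $\lfloor n/k\rfloor$ disjoint independent sets of size $k$, make every other pair an edge independently with probability $p$, and let $S$ be a uniformly chosen one of these sets. The background is independent of the cut, and the graph carries no information about the choice. So when $k=o(n)$, the length of the list in Theorem 4.1 is optimal up to the factor $1+o(1)$.

## 5 SVM$-\vartheta$ graphs: an exact labelling

Let $\mathcal K(G)$ be the set of positive semidefinite matrices with unit diagonal which vanish on the non-edges of $G$. The one-class SVM value of $\mathbf K$ is
$$\omega(\mathbf K)=\max_{\alpha\ge0}\Big(2\sum_i\alpha_i-\alpha^\top\mathbf K\alpha\Big).$$
Theorem 2.1 of [12] states that $\vartheta(G)=\min_{\mathbf K\in\mathcal K(G)}\omega(\mathbf K)$. Moreover $\vartheta(G)$ is at least the size of every independent set [16].

Once $S$ is known, a labelling of the background extends to $G$ at little cost. The idea is due to [10]: weight the cut edges so that every outside vertex has the same total weight towards $S$. We include the short proof in the form we need.

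**Fact 5.1.** *[15, Theorem 5.2] Suppose a graph on at most $n$ vertices has independent edges, each with probability at most $p$, where $np\ge\log n$. Then $\|\mathbf A-\mathbb E\mathbf A\|=O(\sqrt{np})$ with probability at least $1-1/n$.*

Suppose $\mathbf K_H\in\mathcal K(H)$ and $s>0$ satisfy $s\mathbf K_H\succeq\mathbf J$. Let $d_j=|N(j)\cap S|$, and let $\tau=\max\{k,\ s+C_0n/(pk)\}$ for a large absolute constant $C_0$. Define a symmetric matrix $\mathbf K$ by
$$\mathbf K_{S,S}=\mathbf I,\qquad K_{aj}=\frac{kA_{aj}}{\tau d_j}\ \ (a\in S,\ j\notin S),\qquad\mathbf K_{V\setminus S,V\setminus S}=\frac{s\mathbf K_H+(\tau-s)\mathbf I}\tau.\tag{10}$$

**Theorem 5.1.** *Assume the hypotheses of Theorem 4.1, with $C$ large enough. With probability $1-O(1/n)$, the matrix (10) belongs to $\mathcal K(G)$ and $\omega(\mathbf K)\le\tau$.*

*If $H=G(n-k,p)$, then with probability $1-O(1/n)$ the algorithm of Figure 3 outputs only $S$, and within the same time bound we obtain $\mathbf K\in\mathcal K(G)$ with*
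$$\omega(\mathbf K)=\vartheta(G)=k.$$
*The unique solution of this SVM is $\alpha=\mathbf 1_S$.*

*Proof.* Let $\mathbf X$ be the $S\times(V\setminus S)$ block of $\mathbf A$, and let $\boldsymbol\Pi=\mathbf I-\mathbf J/k$ on $\mathbb R^S$. The corresponding block of $\tau\mathbf K-\mathbf J$ is
$$\mathbf Z=\boldsymbol\Pi(\mathbf X-p\mathbf J)\operatorname{diag}(k/d_j).$$
By Facts 3.1 and 5.1, with probability $1-O(1/n)$ all $d_j\ge pk/2$ and
$$\|\mathbf Z\|^2<C_0n/p\le k(\tau-s).$$
At a vector $(u,v)\in\mathbb R^S\times\mathbb R^{V\setminus S}$, the quadratic form of $\tau\mathbf K-\mathbf J$ is then at least
$$k\|\boldsymbol\Pi u\|^2-2\|\mathbf Z\|\,\|\boldsymbol\Pi u\|\,\|v\|+(\tau-s)\|v\|^2.\tag{11}$$
This is nonnegative, and it vanishes only at multiples of $\mathbf 1_S$. Hence $\mathbf K\succeq\mathbf J/\tau$, and so $\mathbf K\in\mathcal K(G)$. With $a=\sum_i\alpha_i$, the SVM objective is at most $2a-a^2/\tau\le\tau$.

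Now let $H=G(n-k,p)$, with adjacency matrix $\mathbf A_H$. Take $s=k/2$ and $\mathbf K_H=\mathbf I+2\mathbf A_H/(pk)$. By Fact 5.1, for large $C$ and with probability at least $1-1/n$,
$$s\mathbf K_H-\mathbf J=(k/2-1)\mathbf I+(\mathbf A_H-\mathbb E\mathbf A_H)/p\succeq0.$$
For large $C$ we also have $\tau=k$. Therefore $k\le\vartheta(G)\le\omega(\mathbf K)\le k$.

An optimal $\alpha$ must have $a=k$ and must make (11) vanish, so $\alpha=\mathbf 1_S$. The indicator of any independent set of size $k$ is optimal. Hence $S$ is the only such set, and by Theorem 4.1 it is the only output. Given $S$, the nonzero entries of (10) are computed in time $O(n+|E|)$. $\square$

**Discussion:** This labelling is built after $S$ has been found, so it serves as a certificate of optimality. The search itself is carried out by the Gaussian kernels of Section 3.

## 6 Conclusion

For $p\ge(\log n)^4/n$, a random cut is enough to list-recover a planted independent set of size $C\sqrt{n/p}$ in time nearly linear in $|E|+pn^2$, provided the background is chosen independently of the cut. Our constant $C$ is very large, and we make no claim about practical performance. We have not determined the best constant, nor whether comparable speed is possible when the background may depend on the cut.
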